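# Multivariate Super-Resolution without Separation or Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $K$ nonnegative point sources in $d$ dimensions from finitely many pixels of a blurred image. Kurmanbek and Robeva (2022) proved that a convex feasibility program succeeds, with no separation between the sources, if the point-spread function is a product of univariate factors satisfying Tchebychev conditions. They asked whether factorization can be dropped. We remove both assumptions. For every nonzero square-integrable point-spread function of class $C^{2K}$, one finite pixel grid recovers all $K$-sparse nonnegative measures, and this degree of smoothness is sharp. For every band-limited point-spread function, $O(K)$ pixels per side suffice at any pitch finer than the Nyquist pitch. For a class of positive definite functions containing the Airy pattern and all Gaussians, $2K+O(K/\log K)$ pixels per side suffice, and the constant $2$ is optimal for the class. At noise level $\delta$ the generalized Wasserstein error is $O(\delta^{1/2K})$, uniformly in the source locations. It is $O(\delta^{1/2\ell})$ when clusters contain at most $\ell$ sources. Both rates are sharp for the program.

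**Keywords.** Super-resolution, nonnegative measures, Kergin interpolation, band-limited functions, generalized Wasserstein distance

## 1 Introduction

A microscope or telescope replaces each point of light by a copy of its point-spread function and records the result on finitely many pixels. Super-resolution is the task of finding the points from this record. For sources of arbitrary sign, convex methods need a minimum separation (Candès & Fernandez-Granda, 2014). For nonnegative sources they often do not (de Castro & Gamboa, 2012; Denoyelle, Duval, & Peyré, 2017).

For pixel data, recovery without separation was established in one dimension by Schiebinger, Robeva, and Recht (2018), using Tchebychev systems ($T$-systems). Eftekhari, Tanner, Thompson, Toader, and Tyagi (2021) treated noise under an additional $T^*$-system hypothesis. Eftekhari, Bendory, and Tang (2021) reached two dimensions, and Kurmanbek and Robeva (2022) all dimensions. Since $T$-systems are univariate, the last two papers assume that the point-spread function is a product of functions of one variable. This excludes even the Airy pattern of an ideal circular lens. Kurmanbek and Robeva single out the removal of this assumption as a main open question.

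Other multivariate results start from Fourier coefficients or polynomial moments of the unknown measure (Morgenshtern & Candès, 2016; García, Hernández, Junca, & Velasco, 2018; Diederichs, Kolountzakis, & Papageorgiou, 2021; Diab & Batenkov, 2026). In general these quantities are not finite linear combinations of pixel values. Poon and Peyré (2019) allow general kernels, and prove stable recovery of a close pair of sources under a non-degeneracy hypothesis on a limiting certificate. We know of no earlier theorem that recovers all $K$-source images from finitely many pixels for a general point-spread function, or for the Airy pattern. We prove such a theorem here and bound the number of pixels.

### Mathematical setup

Write $\mathbb I=[0,1]$ and $B_r=[-r,r]^d$. The point-spread function $\Psi:\mathbb R^d\to\mathbb R$ is continuous, and the pixels form a finite set $X\subset\mathbb R^d$. All measures are finite and Borel. For a signed measure $h$ of compact support, put
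$$\Phi h=\big((\Psi*h)(x)\big)_{x\in X},\qquad (\Psi*h)(x)=\int\Psi(x-t)\,dh(t).$$
The true image is a nonnegative measure $\mu$ on $\mathbb I^d$, and the data $y$ satisfy
$$\|y-\Phi\mu\|_F\le\delta, \tag{1.1}$$
where $\|\cdot\|_F$ is the Euclidean norm on $\mathbb R^X$. Given $\delta'\ge\delta$, we use the same program as Kurmanbek and Robeva:
$$\text{find a nonnegative measure }\tilde\mu\text{ on }\mathbb I^d\text{ with }\|y-\Phi\tilde\mu\|_F\le\delta'. \tag{1.2}$$
A measure is *$K$-sparse* if it is nonnegative and supported on at most $K$ points of the closed cube $\mathbb I^d$. The Fourier transform is $\hat h(\xi)=\int e^{-i\xi\cdot t}\,dh(t)$.

### Summary of results

Section 2 concerns the *noiseless case*. Theorem 2.2 shows that (1.2) recovers every $K$-sparse measure from a grid with $M$ pixels per side, where $M$ is as follows. In the last four rows, $\Psi$ is nonzero and square integrable.

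| Hypothesis on $\Psi$ | Example | Pixels per side |
|---|---|---|
| Product of $T$-systems (Kurmanbek & Robeva, 2022) | axis-aligned Gaussian | $2K+1$ |
| Class $C^{2K}$ | any smooth blur | finite |
| Gevrey class $s$ | Moffat profile ($s=1$) | $O(K^{1+s}\log^sK)$ |
| Band-limited | bounded pupil with arbitrary aberrations | $O(K)$ |
| Positive definite, as in Theorem 2.2(d) | Airy pattern, any Gaussian | $2K+O(K/\log K)$ |

Proposition 2.7 shows that the smoothness in the second row, the order in the fourth and the leading constant in the fifth cannot be improved.

Section 3 concerns the *noisy case*. Theorem 3.7 of Kurmanbek and Robeva bounds the error by $c_1\delta+c_2(\epsilon)+c_3R$. There $R$ is the distance from $\mu$ to the sparse measures that are $\epsilon$-separated in every coordinate. That theorem assumes factorization and several families of $T^*$-system conditions, and it gives no rate in $\delta$, because $c_1$ depends on $\epsilon$ in an unquantified way. Our Theorem 3.2 applies to every grid of Theorem 2.2, allows any sparse approximant, and gives explicit powers of $\delta$ and $\epsilon$. These powers are sharp by Proposition 3.4. Finally, Proposition 3.5 shows that the $T^*$-system conditions are unnecessary in the original factorized setting as well, even for nonsmooth factors.

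Proofs are collected in the appendices.

## 2 The noiseless case

If $\mu$ is $K$-sparse and $\tilde\mu\ge0$, the error $\tilde\mu-\mu$ is negative at no more than $K$ points. We work with all such errors at once. Let $\mathcal C_K(\lambda)$ be the set of signed measures on $[0,\lambda]^d$ that are nonnegative outside some set of at most $K$ points, and let $\mathcal C_K=\mathcal C_K(1)$. Put
$$N_K(h)=\max_{|\alpha|\le2K}\frac1{\alpha!}\Big|\int t^\alpha\,dh(t)\Big|.$$
The next definition takes the place of the $T$-system condition.

**Definition 2.1 (Resolving set).** The pixel set $X$ is *$K$-resolving with constant $\kappa$* if $N_K(h)\le\kappa\|\Phi h\|_F$ for every $h\in\mathcal C_K$.

**Theorem 2.2 (Noiseless measurements).** *Let $\Psi\ne0$ be continuous and square integrable. There are constants $C,c>0$, independent of $K\ge1$, such that $X$ is $K$-resolving in each of the following cases. In (a)–(c), $X=\tau\mathbb Z^d\cap B_r$ with $r\ge CK$, and one may take $\kappa=e^{CK}$.*

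*(a) $\Psi\in C^{2K}(\mathbb R^d)$ and $\tau\le\tau_0$, where $\tau_0>0$ depends on $\Psi$ and $K$.*

*(b) For some $s>0$ and $\Gamma\ge1$ we have $\|\partial^\alpha\Psi\|_\infty\le\Gamma^{|\alpha|+1}(|\alpha|!)^s$ for all $\alpha$, and $\tau\le c(K\log3K)^{-s}$.*

*(c) $\hat\Psi$ is supported in $B_a$ and $\tau<\pi/a$. Here $C$ may depend on $\tau$.*

*(d) $\hat\Psi\ge0$, and either $\hat\Psi$ has compact support or, for some $p>1$ and $\Gamma\ge1$,*
$$\Gamma^{-1}e^{-\Gamma|\xi|^p}\le\hat\Psi(\xi)\le\Gamma e^{-|\xi|^p/\Gamma}.$$
*The set $X=X_1\times\dots\times X_d\subset B_r$ is any product grid with*
$$|X_1|=\dots=|X_d|=M\ge2K+\frac{CK}{\log3K}.$$
*Here $r\ge1$ is fixed and $C$ may depend on it.*

*In each case, if $\mu$ is $K$-sparse and $\delta=\delta'=0$, then $\mu$ is the only solution of (1.2).*

Case (c) covers the intensity pattern of any bounded, compactly supported pupil function, also after averaging over a pixel. Case (d) covers aberration-free pupils of any shape, finite mixtures of centered Gaussians, and the atmospheric blur $\hat\Psi(\xi)=\exp(-|\xi|^{5/3})$.

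We prove (a)–(c) for the larger class $\mathcal C_K(K)$. This also gives the dependence on the width of the blur. If $\Psi$ is as in (c) and $0<\sigma\le1$, dilate by $1/\sigma$ and replace $K$ by $\max(K,\lceil1/\sigma\rceil)$. It follows that $O(K+1/\sigma)$ pixels per side, at pitch $\sigma\tau$, suffice for $\Psi(\cdot/\sigma)$.

***Outline of the proof of Theorem 2.2.*** We do not construct a dual certificate in the span of the pixels. We first show that on $\mathcal C_K$ finitely many moments control every smooth test function.

**Lemma 2.3 (Moments control smooth functions).** *Let $1\le\lambda\le K$, let $h\in\mathcal C_K(\lambda)$, and let $f:\mathbb R^d\to\mathbb C$ be of class $C^{2K}$. With $A=9d^2$,*
$$\Big|\int f\,dh\Big|\le A^KN_K(h)\max_{|\alpha|\le2K}\ \sup_{[0,\lambda]^d}|\partial^\alpha f|.$$
*In particular, $N_K(h)=0$ implies $h=0$.*

The proof uses the multivariate interpolation of Kergin (1980), in the form given by Micchelli (1980). Comparing atomic measures through polynomial interpolation and majorization is the method of Wu and Yang (2020) in one dimension.

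The next lemma is in the spirit of the Turán–Nazarov inequality for exponential sums (Nazarov, 1993). Here only the negative part of $h$ is sparse.

**Lemma 2.4 (The Fourier transform is rarely small).** *For $a,\gamma>0$ there is $C=C(d,a,\gamma)$ such that, for every $K$ and every $h\in\mathcal C_K(K)$ with $N_K(h)=1$, the set $\{\xi\in B_a:|\hat h(\xi)|<e^{-CK}\}$ has Lebesgue measure at most $\gamma$.*

We have no quantitative information that would let us divide by $\hat\Psi$. The main step is to divide by $\hat h$ instead.

**Lemma 2.5 (Approximate inverse).** *Let $0<a<b$, $\tau=\pi/b$ and $\eta>0$. There is $C=C(d,a,b,\eta)$ with the following property. For every $K$ and every $h\in\mathcal C_K(K)$ with $N_K(h)=1$, there is a trigonometric polynomial*
$$U(\xi)=\sum_{n\in\mathbb Z^d,\ |n|_\infty\le CK}u_ne^{i\tau n\cdot\xi}$$
*such that $\sum|u_n|\le e^{CK}$ and $\|1-U\hat h\|_{L^2(B_a)}\le\eta$.*

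Thus a controlled combination of translates of $\Psi*h$ nearly reproduces the low frequencies of $\Psi$. Since $\Psi\ne0$, the function $\Psi*h$ cannot be small throughout a window of side $O(K)$.

**Proposition 2.6 (A window of side $O(K)$ suffices).** *If $\Psi\ne0$ is continuous and square integrable, there is $C_0$ such that for every $K$ and every $h\in\mathcal C_K(K)$,*
$$N_K(h)\le e^{C_0K}\max_{B_{C_0K}}|\Psi*h|.$$

Cases (a) and (b) follow by sampling this window, and case (c) follows directly from Lemma 2.5. Case (d) compares upper and lower bounds for the energy $\int\hat\Psi|\hat h|^2$. Appendix E gives the details.

**Proposition 2.7 (Sharpness).** *In each of the following situations, some $K$-sparse measure is not the only solution of (1.2) for its own noiseless data with $\delta'=0$.*

*(i) $X$ is any finite set, and $\Psi$ is a certain nonzero, nonnegative, compactly supported function, depending only on $d$ and $K$, whose derivatives of order $2K-1$ are Lipschitz.*

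*(ii) $\Psi$ is a product of univariate functions, and $X$ is a product grid with $M\le2K$ pixels per side.*

Part (ii) applies to $\prod_i(\sin x_i/x_i)^2$, which satisfies the hypotheses of both (c) and (d).

## 3 The noisy case

The true image may now be any nonnegative measure. As in Kurmanbek and Robeva (2022), we measure the error by the generalized Wasserstein distance
$$d_{GW}(\mu_1,\mu_2)=\inf\big(\|\mu_1-z_1\|_{TV}+d_W(z_1,z_2)+\|z_2-\mu_2\|_{TV}\big).$$
The infimum runs over nonnegative measures $z_1,z_2$ of equal mass, and $d_W$ is the transport distance with $\ell_1$ cost. Let
$$\|h\|_{BL}=\sup\Big\{\int f\,dh:\ f:\mathbb R^d\to[-1,1]\text{ is 1-Lipschitz}\Big\}.$$
For the Euclidean cost, the infimum above equals $\|\mu_1-\mu_2\|_{BL}$ (Piccoli & Rossi, 2016). Hence
$$\|\mu_1-\mu_2\|_{BL}\le d_{GW}(\mu_1,\mu_2)\le\sqrt d\,\|\mu_1-\mu_2\|_{BL}. \tag{3.1}$$

Throughout this section we assume that $\|\Phi\mu_1-\Phi\mu_2\|_F\le L\,d_{GW}(\mu_1,\mu_2)$ for all nonnegative $\mu_1,\mu_2$ on $\mathbb I^d$. By (3.1), such an $L$ exists whenever $\Psi\in C^1$, and so in every case of Theorem 2.2.

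**Definition 3.1 (Cluster size).** Let $1\le\ell\le K$ and $0<\epsilon\le1$. A $K$-sparse measure is *$(\ell,\epsilon)$-clustered* if each atom has at most $\ell$ atoms, itself included, at Euclidean distance less than $\epsilon$.

This is a variant of the Rayleigh regularity used by Morgenshtern and Candès (2016). For $\ell=K$ it imposes nothing, and for $\ell=1$ it is ordinary separation.

**Theorem 3.2 (Noisy measurements).** *Let $X$ be $K$-resolving with constant $\kappa$, for instance any grid of Theorem 2.2. Let $\mu\ge0$ and $y$ satisfy (1.1), and let $\tilde\mu$ be any solution of (1.2) with $\delta'\ge\delta$. Let $\nu$ be any $K$-sparse, $(\ell,\epsilon)$-clustered measure, and put*
$$R=d_{GW}(\mu,\nu),\qquad\Delta=\frac{\kappa\,(2\delta'+LR)}{\epsilon^{2(K-\ell)}}.$$
*Then, with $C=C(d,K)$,*
$$d_{GW}(\mu,\tilde\mu)\le C\Big(R+\Delta+\|\nu\|_{TV}^{1-\frac1{2\ell}}\,\Delta^{\frac1{2\ell}}\Big). \tag{3.2}$$

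Suppose that $\mu$ is itself $K$-sparse of mass at most one, and that $\delta'=\delta\le1$. Taking $\nu=\mu$ and $\ell=K$ gives the error bound $O(\delta^{1/2K})$, with a constant independent of the locations and intensities. If $\mu$ is $\epsilon$-separated, taking $\ell=1$ gives $O(\epsilon^{1-K}\sqrt\delta)$ for $\delta\le\epsilon^{2K}$.

***Outline of the proof of Theorem 3.2.*** The measure $h=\tilde\mu-\nu$ lies in $\mathcal C_K$, so Definition 2.1 bounds its moments. The following lemma turns this into a bound on $h$, and we then optimize over $\rho$.

**Lemma 3.3 (From moments to transport).** *Let $\nu$ be $K$-sparse and $(\ell,\epsilon)$-clustered, let $\tilde\mu\ge0$ be a measure on $\mathbb I^d$, and let $h=\tilde\mu-\nu$. For every $\rho\in(0,1]$,*
$$\|h\|_{BL}\le2\rho\|\nu\|_{TV}+C(d,K)\,\epsilon^{-2(K-\ell)}\rho^{1-2\ell}N_K(h).$$

Moment comparisons with exponents of this kind are known for mixture models (Heinrich & Kahn, 2018; Wu & Yang, 2020; Doss, Wu, Yang, & Zhou, 2023). We derive the version we need from Lemma 2.3. The new point in Theorem 3.2 is that finitely many pixels of an arbitrary blur give the same rates as the moments do.

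**Proposition 3.4 (The rates are sharp).** *Let $\Psi\in C^{2K}$, let $X$ be finite, and let $1\le\ell\le K$. There is $c>0$ with the following property. Whenever $0<\epsilon\le1/(2K)$ and $0<\delta\le\epsilon^{2K}$, there are a $K$-sparse, $(\ell,\epsilon)$-clustered measure $\mu$ of mass at most one, and a solution $\tilde\mu$ of (1.2) with $y=\Phi\mu$ and $\delta'=\delta$, such that*
$$d_{GW}(\mu,\tilde\mu)\ge c\,\big(\delta/\epsilon^{2(K-\ell)}\big)^{\frac1{2\ell}}.$$

We last return to the factorized setting, whose factors need not be smooth. Recall that $M$ continuous functions on $\mathbb I$ form a $T$-system if every nontrivial linear combination of them has at most $M-1$ zeros.

**Proposition 3.5 ($T^*$-systems are not needed).** *Let $\Psi(x)=\prod_i\psi^{(i)}(x_i)$ and $X=X_1\times\dots\times X_d$, with $|X_i|=M\ge2K+1$. Suppose that $\{\psi^{(i)}(x-\cdot)\}_{x\in X_i}$ is a $T$-system on $\mathbb I$ for each $i$. For every $\rho>0$ there is a constant $c(\rho)$, depending otherwise only on $\Psi$, $X$ and $K$, such that*
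$$d_{GW}(\mu,\tilde\mu)\le\sqrt d\,\big(R+\rho\|\nu\|_{TV}+c(\rho)(2\delta'+LR)\big).$$
*Here $\mu$ and $\tilde\mu$ are as in Theorem 3.2, $\nu$ is any $K$-sparse measure, and $R=d_{GW}(\mu,\nu)$.*

This bound has the form of Theorem 3.7 of Kurmanbek and Robeva. It needs neither hypotheses 2–4 of that theorem nor separation of $\nu$, and the middle term can be made as small as desired.

## 4 Discussion

We have shown that super-resolution without separation depends on neither factorization nor total positivity of the blur. For a nonzero square-integrable point-spread function, $2K$ continuous derivatives are enough. For band-limited optics, the number of pixels has the same order as in the factorized theory.

Several questions remain. Our lower bound on $M$ concerns product grids and holds for a class of point-spread functions. A particular function, or freely placed pixels, may need far fewer samples. We do not know whether the exponent $1+s$ in case (b) can be lowered, or whether $M=2K+1$ always suffices for the Airy pattern. In case (d) the pixels may be arbitrarily close together, so $\kappa$ depends on the grid and we give no uniform bound for it. We have not tried to optimize the constants.

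## References

Brudnyi, Yu. A., & Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestija, 7*, 345–356.

Candès, E. J., & Fernandez-Granda, C. (2014). Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math., 67*, 906–956.

de Castro, Y., & Gamboa, F. (2012). Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl., 395*, 336–354.

Denoyelle, Q., Duval, V., & Peyré, G. (2017). Support recovery for sparse super-resolution of positive measures. *J. Fourier Anal. Appl., 23*, 1153–1194.

Diab, N., & Batenkov, D. (2026). Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem. arXiv:2610.24670.

Diederichs, B., Kolountzakis, M. N., & Papageorgiou, E. (2021). How many Fourier coefficients are needed? arXiv:2107.10348.

Doss, N., Wu, Y., Yang, P., & Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist., 51*, 62–95.

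Eftekhari, A., Bendory, T., & Tang, G. (2021). Stable super-resolution of images: theoretical study. *Inf. Inference, 10*, 161–193.

Eftekhari, A., Tanner, J., Thompson, A., Toader, B., & Tyagi, H. (2021). Sparse non-negative super-resolution: simplified and stabilised. *Appl. Comput. Harmon. Anal., 50*, 216–280.

Elek, G. (2003). On the analytic zero divisor conjecture of Linnell. *Bull. London Math. Soc., 35*, 236–238.

García, H., Hernández, C., Junca, M., & Velasco, M. (2018). Approximate super-resolution of positive measures in all dimensions. arXiv:1809.05994.

Heinrich, P., & Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist., 46*, 2844–2870.

Karlin, S., & Studden, W. J. (1966). *Tchebycheff systems: With applications in analysis and statistics*. Wiley.

Kergin, P. (1980). A natural interpolation of $C^K$ functions. *J. Approx. Theory, 29*, 278–293.

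Kurmanbek, B., & Robeva, E. (2022). Multivariate super-resolution without separation. arXiv:2210.09979.

Lück, W. (1994). Approximating $L^2$-invariants by their finite-dimensional analogues. *Geom. Funct. Anal., 4*, 455–481.

Micchelli, C. A. (1980). A constructive approach to Kergin interpolation in $\mathbb R^k$. *Rocky Mountain J. Math., 10*, 485–497.

Morgenshtern, V. I., & Candès, E. J. (2016). Super-resolution of positive sources: the discrete setup. *SIAM J. Imaging Sci., 9*, 412–444.

Nazarov, F. L. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz, 5*(4), 3–66.

Piccoli, B., & Rossi, F. (2016). On properties of the generalized Wasserstein distance. *Arch. Ration. Mech. Anal., 222*, 1339–1365.

Poon, C., & Peyré, G. (2019). Multidimensional sparse super-resolution. *SIAM J. Math. Anal., 51*, 1–44.

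Schiebinger, G., Robeva, E., & Recht, B. (2018). Superresolution without separation. *Inf. Inference, 7*, 1–30.

Wu, Y., & Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist., 48*, 1981–2007.

## A Proof of Lemma 2.3

In Appendices A–E, constants do not depend on $K$ or $h$ unless we say so, and $C$ may change from line to line.

Write $N=N_K(h)$, and let $\|f\|$ be the maximum in the statement. Choose $\theta_1,\dots,\theta_K\in[0,\lambda]^d$ outside which $h$ is nonnegative. Let $z_0,\dots,z_{2K-1}$ list each $\theta_k$ twice.

Consider a product $q$ of $j\le2K$ factors of the form $t_i-z$ with $z\in[0,\lambda]$. Expanding it and using $\alpha!\le|\alpha|!$ gives
$$\Big|\int q\,dh\Big|\le N\sum_{k=0}^j\binom jk\lambda^{j-k}k!\le e^\lambda j!\,N. \tag{A.1}$$

Let $\int_{[w_0,\dots,w_j]}g$ denote the integral of $g(\sum_i\sigma_iw_i)$ over the simplex $\{\sigma_i\ge0,\ \sum\sigma_i=1\}$, with uniform measure of mass $1/j!$. Let $D_v=v\cdot\nabla$. The fundamental theorem of calculus gives
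$$\int_{[z_0,\dots,z_{j-1},t]}g=\int_{[z_0,\dots,z_j]}g+\int_{[z_0,\dots,z_j,t]}D_{t-z_j}g.$$
Start from $f(t)=\int_{[t]}f$ and apply this identity $2K$ times with $t$ fixed. We obtain the Kergin expansion $f=\sum_{j<2K}p_j+w$, where
$$p_j(t)=\int_{[z_0,\dots,z_j]}D_{t-z_0}\cdots D_{t-z_{j-1}}f,\qquad w(t)=\int_{[z_0,\dots,z_{2K-1},t]}D_{t-z_0}\cdots D_{t-z_{2K-1}}f.$$
Each $p_j$ is a combination of $d^j$ products as in (A.1), with coefficients of modulus at most $\|f\|/j!$. Hence $|\int p_j\,dh|\le e^\lambda d^j\|f\|N$.

Put $Q(t)=\prod_k|t-\theta_k|^2$. Since $|v|_1\le\sqrt d\,|v|$, we have $|w|\le d^K\|f\|Q/(2K)!$ on the cube. The polynomial $Q$ vanishes at every $\theta_k$ and is a sum of $d^K$ products of $2K$ linear factors. Therefore
$$\int Q\,d|h|=\int Q\,dh\le d^Ke^\lambda(2K)!\,N,$$
and $|\int w\,dh|\le e^\lambda d^{2K}\|f\|N$. Adding the terms gives the constant $e^\lambda(2K+1)d^{2K}\le(9d^2)^K$.

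If $N=0$, then $h$ annihilates every smooth function, so $h=0$. ∎

## B Proof of Lemma 2.4

We may assume $a\ge1$ and $\gamma\le1$. Lemma 2.3 with $f(t)=e^{-i\zeta\cdot t}$ gives
$$|\hat h(\zeta)|\le A^K\max(1,|\zeta|_\infty)^{2K}e^{K|\operatorname{Im}\zeta|_1},\qquad\zeta\in\mathbb C^d. \tag{B.1}$$

We use two classical inequalities for a complex polynomial $q$ of total degree at most $n$.

- Bernstein's ellipse inequality, applied in each variable, bounds $|q|$ on the unit polydisc by $(1+\sqrt2)^{dn}\sup_{B_1}|q|$.
- For a convex body $V\subset\mathbb R^d$ and a measurable set $E\subset V$ of positive measure, $\sup_V|q|\le(4d|V|/|E|)^n\sup_E|q|$ (Brudnyi & Ganzburg, 1973).

Let $q$ be the Taylor polynomial of $\hat h$ at $0$ of degree $n=DK$, where $D\ge2$ is an integer. Since $N_K(h)=1$, some coefficient of $q$ has modulus one. So $|q|\ge1$ somewhere on the unit polydisc. For every $E\subset B_a$ with $|E|\ge\gamma$ it follows that
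$$\sup_E|q|\ge H^{-n},\qquad H=3^d\cdot4d(2a)^d/\gamma.$$

Put $r=4aH$. By (B.1) and Cauchy's estimates on the polydisc of radius $r$,
$$\sup_{B_a}|\hat h-q|\le(Ar^2e^{dr})^K\sum_{|\alpha|>n}(4H)^{-|\alpha|}\le2^d(Ar^2e^{dr})^K(2H)^{-n}.$$
Choose $D$ with $2^D\ge2^{d+1}Ar^2e^{dr}$. The right side is then at most $H^{-n}/2$. Thus
$$\sup_E|\hat h|\ge\tfrac12H^{-DK}>e^{-CK},\qquad C=D\log H+1.$$
The set in the lemma therefore has measure less than $\gamma$. ∎

## C Proof of Lemma 2.5

We first divide by a trigonometric polynomial. In the next lemma the torus carries its probability measure, and "degree" means degree in each variable. The proof combines a dimension count with a logarithmic bound on the number of small eigenvalues. Both devices are familiar from the theory of $L^2$-invariants (Lück, 1994; Elek, 2003). For us it is essential that the bound on $\|U\|_2$ does not involve the degree.

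**Lemma C.1 (Division).** *Let $0<\beta<1/3$ and $0<q\le1/2$, and let $G\ge1$ be an integer. Let $P$ be a trigonometric polynomial of degree at most $G$ on the $d$-torus. Suppose that $|P|\le1$ everywhere and $|P|\ge q$ outside a set of measure at most $\beta$. Then some trigonometric polynomial $U$ of degree at most $3dG/\beta$ satisfies*
$$\|U\|_2\le q^{-1/\beta},\qquad\|1-UP\|_2\le2\sqrt\beta.$$

*Proof.* Put $J=\lceil dG/\beta\rceil$. Let $V$ and $V'$ be the spaces of trigonometric polynomials of degree at most $J$ and $J+G$. Then $PV\subset V'$ and
$$\dim V/\dim V'\ge(1-G/J)^d\ge1-\beta.$$
Choose an orthonormal basis $(v_j)$ of $V$ such that the functions $Pv_j$ are orthogonal, and put $\omega_j=\|Pv_j\|_2^2\in[0,1]$. The function $\sum_j|v_j|^2$ is the same for every orthonormal basis. Evaluating it on the characters shows that it equals $\dim V$ everywhere.

Let $\sigma=q^{1/\beta}$ and $\phi(u)=\log\frac2{u+\sigma^2}$. This function is convex, decreasing and nonnegative on $[0,1]$. Jensen's inequality for the probability densities $|v_j|^2$ gives
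$$\frac1{\dim V}\sum_j\phi(\omega_j)\le\int\phi(|P|^2)\le\log\frac2{q^2}+\beta\log\frac2{\sigma^2}\le6\log\frac1q.$$
If $\omega_j<\sigma^2$, then $\phi(\omega_j)\ge(2/\beta)\log(1/q)$. This can happen for at most $3\beta\dim V$ indices. Hence $W=\operatorname{span}\{Pv_j:\omega_j\ge\sigma^2\}$ has dimension at least $(1-4\beta)\dim V'$.

The squared distances to $W$ of the characters in $V'$ add up to $\dim V'-\dim W$. So some character $e\in V'$ lies within $2\sqrt\beta$ of $W$. Write its projection onto $W$ as $PU_0$, where $U_0\in\operatorname{span}\{v_j:\omega_j\ge\sigma^2\}$. Then $\sigma\|U_0\|_2\le\|PU_0\|_2\le1$. The polynomial $U=\bar eU_0$ has degree at most $2J+G\le3dG/\beta$ and satisfies both bounds. ∎

We also need cutoffs in frequency whose inverse transforms have compact support. For an integer $m\ge1$, let $k_m(u)=c_m(\sin u/u)^{2m}$ be normalized to have integral one. Set
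$$\chi_{a,m}(\xi)=\prod_{i=1}^d\int_{-a}^ak_m(\xi_i-u)\,du.$$

**Lemma C.2 (Cutoffs).** *Let $a>0$.*

*(i) We have $0\le\chi_{a,m}\le1$ and $\sum_{n\in\mathbb Z^d}\chi_{a,m}(\xi+2an)=1$. Also $\chi_{a,m}\to\mathbf 1_{B_a}$ almost everywhere as $m\to\infty$.*

*(ii) We have $\chi_{a,m}=\hat g$, where $g$ is continuous, supported in $B_{2m}$, and bounded by $(a/\pi)^d$.*

*(iii) Given $\gamma,T>0$, there is an integer $D$ such that, for all $K$, all $m\ge DK$ and all $h\in\mathcal C_K(K)$ with $N_K(h)=1$,*
$$(1+|\hat h(\xi)|)\,\chi_{a,m}(\xi)\le e^{-TK}(1+|\xi|_\infty)^{-d-1}\qquad\text{whenever }|\xi|_\infty\ge a+\gamma.$$

*Proof.* The first two claims of (i) hold because $k_m$ is a probability density. Part (ii) holds because the inverse transform of $k_m$ is supported in $[-2m,2m]$ and $\int\chi_{a,m}=(2a)^d$.

On $|u|\le1/m$ we have $(\sin u/u)^{2m}\ge1/2$, so $c_m\le m$. There is $c=c(\gamma)>0$ such that $|\sin u/u|\le(1+u)^{-c}$ for $u\ge\gamma$. Hence, for all large $m$ and all $u\ge\gamma$,
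$$\int_u^\infty k_m\le\frac m{2cm-1}(1+u)^{1-2cm}\le(1+u)^{-cm}.$$
Since $\gamma$ is arbitrary, this gives the convergence in (i).

For (iii), put $u=|\xi|_\infty-a\ge\gamma$. Then $\chi_{a,m}(\xi)\le(1+u)^{-cm}$ and $1+|\xi|_\infty\le(1+a)(1+u)$. By (B.1),
$$(1+|\xi|_\infty)^{d+1}(1+|\hat h(\xi)|)\,\chi_{a,m}(\xi)\le2A^K(1+a)^{2K+d+1}(1+u)^{2K+d+1-cm}.$$
This is at most $e^{-TK}$ once $D$ is large. ∎

*Proof of Lemma 2.5.* Choose $\beta\in(0,1/3)$ with $3\sqrt\beta\,(2b)^{d/2}\le\eta$. Choose $\gamma\in(0,1)$ with $\gamma\le b-a$ and $d\gamma/b\le\beta/2$. The number $T>0$ will be fixed last, and the positive constants $C_1,C_2,C_3$ below do not depend on it.

Take $D$ from Lemma C.2(iii) with $b$ in place of $a$. Put $m=DK$ and $\chi=\chi_{b,m}=\hat g$, and define
$$P(\xi)=\sum_{n\in\mathbb Z^d}(\hat h\chi)(\xi+2bn).$$
The series converges uniformly on $B_b$, which we regard as a torus. The coefficient of $e^{i\tau n\cdot\xi}$ in $P$ is $\tau^d(g*h)(-\tau n)$, and $g*h$ is supported in $B_{2m+K}$. So $P$ is a trigonometric polynomial of degree at most $G=\lceil(2D+1)K/\tau\rceil$.

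By Lemma C.2(i), the terms of the series with argument in $B_{b+1}$ contribute at most $\sup_{B_{b+1}}|\hat h|$. The other terms are controlled by Lemma C.2(iii). For $\xi\in B_{b-\gamma}$ we also have
$$P(\xi)-\hat h(\xi)=\sum_{n\ne0}\big(\hat h(\xi+2bn)-\hat h(\xi)\big)\chi(\xi+2bn),$$
and here $|\xi+2bn|_\infty\ge b+\gamma$ in every term. Together with (B.1), these facts give
$$\|P\|_\infty\le e^{C_1K},\qquad\sup_{B_{b-\gamma}}|P-\hat h|\le e^{(C_1-T)K}. \tag{C.1}$$

By Lemma 2.4, $|\hat h|\ge e^{-C_2K}$ on $B_b$ outside a set of relative measure at most $\beta/2$. The set $B_b\setminus B_{b-\gamma}$ also has relative measure at most $\beta/2$. If $T\ge C_1+C_2+1$, then $|P|\ge\frac12e^{-C_2K}$ outside a set of relative measure at most $\beta$.

Apply Lemma C.1 to $e^{-C_1K}P$ with $q=\frac12e^{-(C_1+C_2)K}$, and multiply the resulting polynomial by $e^{-C_1K}$. We obtain $U$ of degree at most $3dG/\beta$ with
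$$\|U\|_2\le e^{C_3K},\qquad\|1-UP\|_2\le2\sqrt\beta,\qquad C_3=(C_1+C_2+1)/\beta.$$
Since $B_a\subset B_{b-\gamma}$, (C.1) gives
$$\|1-U\hat h\|_{L^2(B_a)}\le(2b)^{d/2}\big(2\sqrt\beta+e^{(C_1+C_3-T)K}\big).$$
Now fix $T\ge C_1+C_2+1$ with $e^{C_1+C_3-T}\le\sqrt\beta$. The last bound is then at most $\eta$. This choice fixes $D$, so $U$ has degree $O(K)$. By the Cauchy–Schwarz inequality, $\sum|u_n|\le e^{CK}$. ∎

## D Proof of Proposition 2.6

We may assume $N_K(h)=1$. Put $F=\Psi*h$, which is continuous and square integrable. Since $\hat\Psi\ne0$, there are $a>0$ and $x_0\in\mathbb R^d$ such that
$$I_0=\int_{B_a}\hat\Psi(\xi)e^{ix_0\cdot\xi}\,d\xi\ne0.$$
Put $\eta=|I_0|/(4\|\hat\Psi\|_2)$. Take $U$ from Lemma 2.5 with $(a+1,a+2)$ in place of $(a,b)$, so that $\tau=\pi/(a+2)$. Let $\chi=\chi_{a,m}=\hat g$ with $m=DK$. If the constant $D$ is large enough, then
$$\|(U\hat h-1)\chi\|_{L^2(B_{a+1})}\le\eta,\qquad\|\chi-\mathbf 1_{B_a}\|_{L^2(B_{a+1})}\le\eta,\qquad\|U\hat h\chi\|_{L^2(\mathbb R^d\setminus B_{a+1})}\le\eta.$$
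The first bound is Lemma 2.5. The second follows from Lemma C.2(i) by dominated convergence. The third follows from $\|U\|_\infty\le e^{CK}$ and Lemma C.2(iii), with $\gamma=1$ and $T$ large.

Thus $\|U\hat h\chi-\mathbf 1_{B_a}\|_2\le3\eta$. By the Cauchy–Schwarz inequality, the number
$$\int\hat\Psi\,\hat h\,U\chi\,e^{ix_0\cdot\xi}\,d\xi=(2\pi)^d\sum_nu_n(F*g)(x_0+\tau n)$$
has modulus at least $|I_0|/4$. The right side involves only the values of $F$ on a cube $B_{C'K}$. Since $\|g\|_1\le(4DKa/\pi)^d$ and $\sum|u_n|\le e^{CK}$, we get
$$|I_0|/4\le e^{C''K}\max_{B_{C'K}}|F|.$$
The proposition follows. ∎

## E Proof of Theorem 2.2

The last assertion of the theorem follows from the first. Indeed, a solution $\tilde\mu$ gives $h=\tilde\mu-\mu\in\mathcal C_K$ with $\Phi h=0$. Then $N_K(h)=0$, and $h=0$ by Lemma 2.3.

Write $F=\Psi*h$. In cases (a)–(c) we take $h\in\mathcal C_K(K)$ with $N_K(h)=1$ and show that $\max_X|F|\ge e^{-CK}$.

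**Case (a).** By Proposition 2.6, there is $x\in B_{C_0K}$ with $|F(x)|\ge e^{-C_0K}$. If $\tau\le1$ and $r\ge C_0K+1$, some $x'\in X$ satisfies $|x-x'|_\infty\le\tau$. Let $\omega$ be a common modulus of continuity, in the norm $|\cdot|_\infty$, for the derivatives of $\Psi$ of order at most $2K$ on $B_{(C_0+1)K+1}$. Lemma 2.3, applied to $\Psi(x-\cdot)-\Psi(x'-\cdot)$, gives
$$|F(x)-F(x')|\le A^K\omega(\tau).$$
It suffices to choose $\tau_0\le1$ with $A^K\omega(\tau_0)\le\frac12e^{-C_0K}$.

**Case (b).** Take the same $x$. Let $n=2k$ be the least even integer with $n\ge K\log3K$, so that $K\le n\le3K\log3K$. Let $\Pi_i$ be Lagrange interpolation in the $i$th variable at $n$ consecutive points of $\tau\mathbb Z$, chosen so that $x_i$ lies between the two middle ones. Since $s>0$, we have $n\tau=O(K)$. So the product of these node sets lies in $X$ when $C$ is large.

Each Lagrange basis polynomial has modulus at most $(k!)^2/(k!\,(k-1)!)=k$ at $x_i$. Their moduli therefore sum to at most $n^2$. The univariate interpolation error at $x_i$ is at most
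$$\frac{\tau^n(k!)^2}{n!}\|f^{(n)}\|_\infty\le\tau^n\|f^{(n)}\|_\infty.$$
The identity $1-\Pi_1\cdots\Pi_d=\sum_i\Pi_1\cdots\Pi_{i-1}(1-\Pi_i)$ now gives
$$|F(x)|\le n^{2d}\max_X|F|+d\,n^{2d}\tau^n\max_i\|\partial_i^nF\|_\infty. \tag{E.1}$$

By Lemma 2.3,
$$\|\partial_i^nF\|_\infty\le A^K\Gamma^{n+2K+1}\big((n+2K)!\big)^s.$$
Since $K\log3n\le3n$, we have $(n+2K)!\le(3n)^{n+2K}\le(3e^6n)^n$. Hence the last term of (E.1) is at most $(C_1\tau n^s)^n\le(3^sC_1c)^n$ for a constant $C_1$. As $n\ge K$, this is at most $\frac12e^{-C_0K}$ when $c$ is small. Thus $\max_X|F|\ge\frac12n^{-2d}e^{-C_0K}$.

**Case (c).** Put $b=\pi/\tau>a$. Up to a constant factor, the values of $\Psi$ on $\tau\mathbb Z^d$ are the Fourier coefficients of $\hat\Psi$ on $B_b$. So $\Psi(x_0)\ne0$ for some $x_0\in\tau\mathbb Z^d$. Take $U$ from Lemma 2.5 with $\eta=(2\pi)^d|\Psi(x_0)|/(2\|\hat\Psi\|_2)$. Then
$$\Big|\sum_nu_nF(x_0+\tau n)-\Psi(x_0)\Big|=(2\pi)^{-d}\Big|\int_{B_a}\hat\Psi\,(U\hat h-1)\,e^{ix_0\cdot\xi}\,d\xi\Big|\le\tfrac12|\Psi(x_0)|.$$
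All the points $x_0+\tau n$ lie in $X$ when $r$ is a large enough multiple of $K$. The bound on $\sum|u_n|$ finishes this case.

**Case (d).** Let $0\ne h\in\mathcal C_K$ and $M>2K$. Constants here are also independent of $M$ and of the grid, except for $C_X$ below. Put $s=0$ if $\hat\Psi$ has compact support, and $s=1/p$ otherwise. Let $\lambda=K^s\in[1,K]$, and let $h_\lambda\in\mathcal C_K(\lambda)$ be the image of $h$ under $t\mapsto\lambda t$. Define
$$\mathcal E=\int F\,dh=(2\pi)^{-d}\int\hat\Psi\,|\hat h|^2\,d\xi=\Big(\frac\lambda{2\pi}\Big)^d\int\hat\Psi(\lambda\xi)\,|\hat h_\lambda(\xi)|^2\,d\xi.$$

*Step 1: the energy controls the moments.* There is a bounded set of positive measure, independent of $K$, on which $\hat\Psi(\lambda\xi)\ge e^{-CK}$. By Lemma 2.4, $|\hat h_\lambda|\ge e^{-CK}N_K(h_\lambda)$ on at least half of this set. Hence
$$0<N_K(h)\le N_K(h_\lambda)\le e^{CK}\mathcal E^{1/2}. \tag{E.2}$$
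Apply Lemma 2.3 to $\mathcal E=\int F(t/\lambda)\,dh_\lambda(t)$, use (E.2), and divide by $\mathcal E^{1/2}$. This gives
$$\mathcal E^{1/2}\le e^{CK}\max_{|\alpha|\le2K}\lambda^{-|\alpha|}\sup_{\mathbb I^d}|\partial^\alpha F|. \tag{E.3}$$

*Step 2: the energy controls high derivatives.* Let $\beta$ be a multi-index with $|\beta|\le dM$. The Cauchy–Schwarz inequality and the decay of $\hat\Psi$ give
$$\|\partial^\beta F\|_\infty\le\mathcal E^{1/2}\Big(\int|\xi|^{2|\beta|}\hat\Psi\,d\xi\Big)^{1/2}\le e^{CM}M^{s|\beta|}\mathcal E^{1/2}. \tag{E.4}$$

*Step 3: interpolation on the grid.* Let $\Pi_i$ now be Lagrange interpolation in the $i$th variable at the points of $X_i$. Let $f$ be a smooth real function of that variable, and let $j<M$. By Rolle's theorem, $(f-\Pi_if)^{(j)}$ has $M-j$ distinct zeros in $[-r,r]$. Its derivative of order $M-j$ is $f^{(M)}$. Therefore
$$\sup_{[-r,r]}|(f-\Pi_if)^{(j)}|\le\frac{(2r)^{M-j}}{(M-j)!}\sup_{[-r,r]}|f^{(M)}|\le(2er)^MM^{j-M}\sup_{[-r,r]}|f^{(M)}|. \tag{E.5}$$
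Write
$$F=\Pi_1\cdots\Pi_dF+\sum_{\emptyset\ne S\subseteq\{1,\dots,d\}}(-1)^{|S|+1}F_S,\qquad F_S=\prod_{i\in S}(1-\Pi_i)F.$$
Fix $S$ and $|\alpha|\le2K$. Define $\beta_i=M$ for $i\in S$ and $\beta_i=\alpha_i$ otherwise. Then $|\beta|\le dM$ and $|\beta|-|\alpha|\ge M-2K$. Also $\lambda^{-|\alpha|}\le e^{2M}M^{-s|\alpha|}$, because $(M/K)^{2K}\le e^{2M}$. Applying (E.5) in each variable of $S$, and then (E.4), we find
$$\lambda^{-|\alpha|}\sup_{B_r}|\partial^\alpha F_S|\le e^{CM}M^{-(1-s)(|\beta|-|\alpha|)}\mathcal E^{1/2}\le e^{CM}M^{-(1-s)(M-2K)}\mathcal E^{1/2}.$$
The polynomial $\Pi_1\cdots\Pi_dF$ depends linearly on $\Phi h$. So (E.3) yields
$$\mathcal E^{1/2}\le C_X\|\Phi h\|_F+e^{C_1M}M^{-(1-s)(M-2K)}\mathcal E^{1/2}, \tag{E.6}$$
where $C_X$ may depend on $X$ and $K$ but not on $h$.

*Step 4: the choice of $M$.* The last coefficient in (E.6) is at most $1/2$ as soon as
$$(1-2K/M)\log M\ge(C_1+1)/(1-s). \tag{E.7}$$
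The left side increases with $M$ for $M>2K$. Put $\Lambda=\log3K$. At $M=2K+CK/\Lambda$ the left side equals $\frac C{2\Lambda+C}\log M$.

- If $C\le\Lambda$, this is at least $C/6$, since $\log2K\ge\Lambda/2$.
- If $C>\Lambda$, it is at least $\frac13\log(C/2)$, since $K/\Lambda\ge1/2$.

Thus one large constant $C$ gives (E.7) for every $K$. Then (E.6) and (E.2) give $N_K(h)\le2C_Xe^{CK}\|\Phi h\|_F$. ∎

## F Proof of Proposition 2.7

It is enough to find a nonzero $h\in\mathcal C_K$ with $\Phi h=0$. Its negative part is then $K$-sparse and has the same data as its positive part. Let $e_1$ be the first coordinate vector.

(i) Let $E\subset\mathbb I$ be compact, nowhere dense and of positive measure. Let $\psi$ be the convolution of $\mathbf 1_E$ with $2K$ copies of $\mathbf 1_{\mathbb I}$, and put $\Psi(x)=\prod_i\psi(x_i)$. In the sense of distributions,
$$\psi^{(2K)}=\sum_{j=0}^{2K}(-1)^j\binom{2K}j\mathbf 1_{E+j}.$$
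This function is bounded, so $\Psi$ has the stated regularity.

The support of $\psi^{(2K)}$ is closed and nowhere dense. Since $X$ is finite, there is an interval in $\mathbb I$ on which every function $\psi(x_1-\cdot)$, $x\in X$, is a polynomial of degree less than $2K$. Take equally spaced points $z_0<\dots<z_{2K}$ in this interval. The measure
$$h=\sum_{j=0}^{2K}(-1)^j\binom{2K}j\delta_{z_je_1}$$
has $K$ negative atoms and satisfies $\Phi h=0$.

(ii) Consider measures supported on $2K+1$ fixed points of a segment parallel to $e_1$. By factorization, $\Phi h=0$ follows from $M\le2K$ homogeneous linear equations in the weights. These have a nonzero solution $h$, and one of $\pm h$ has at most $K$ negative atoms. ∎

## G Proof of Lemma 3.3

Here $C$ depends on $d$ and $K$. Write $N=N_K(h)$ and $G=\epsilon^{-2(K-\ell)}\rho^{1-2\ell}\ge1$.

Let $f:\mathbb R^d\to[-1,1]$ be 1-Lipschitz. Fix a smooth probability density supported in the unit ball. For $0<u\le1$, let $f_u$ be the mollification of $f$ by this density at scale $u$. Then
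$$|f-f_u|\le u,\qquad|f_u|\le1,\qquad|\partial^\alpha f_u|\le Cu^{1-|\alpha|}\quad(1\le|\alpha|\le2K).$$
The masses of $\tilde\mu$ and $\nu$ differ by at most $N$, so $\|h\|_{TV}\le2\|\nu\|_{TV}+N$. Hence
$$\Big|\int(f-f_\rho)\,dh\Big|\le2\rho\|\nu\|_{TV}+N.$$
It remains to show that $|\int f_\rho\,dh|\le CGN$.

Lemma 2.3 gives $|\int f_u\,dh|\le Cu^{1-2K}N$. If $\rho\ge\epsilon$, then $\rho^{1-2K}\le G$ and we are done. Suppose that $\rho<\epsilon$. Then $\epsilon^{1-2K}\le G$, so we need only treat $g=f_\rho-f_\epsilon$. This function satisfies
$$|g|\le2\epsilon,\qquad|\partial^\alpha g|\le C\rho^{1-|\alpha|}\quad(1\le|\alpha|\le2K).$$

Let $\theta_1,\dots,\theta_{K'}$ be the atoms of $\nu$. Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that equals $1$ for $|t|\le1/4$ and $0$ for $|t|\ge1/2$. Define a partition of unity by
$$\varphi_k(t)=\varphi\Big(\frac{t-\theta_k}\epsilon\Big)\prod_{j<k}\Big(1-\varphi\Big(\frac{t-\theta_j}\epsilon\Big)\Big),\qquad\varphi_0=1-\sum_{k=1}^{K'}\varphi_k.$$

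*Away from the atoms.* The polynomial $Q=\prod_k|t-\theta_k|^2$ is at least $(\epsilon/4)^{2K}$ on the support of $\varphi_0$. Also $\int Q\,d|h|=\int Q\,dh\le CN$. Thus
$$\Big|\int g\varphi_0\,dh\Big|\le C\epsilon^{1-2K}N\le CGN.$$

*Near an atom.* Fix $k\ge1$. Let $Z_k$ consist of all atoms except the $\ell$ nearest to $\theta_k$, with $Z_k$ empty if $K'\le\ell$. It has at most $K-\ell$ elements, and each is at distance at least $\epsilon$ from $\theta_k$. Put $Q_k=\prod_{\theta\in Z_k}|t-\theta|^2$. Then $Q_kh\in\mathcal C_\ell$. Since $Q_k$ has degree at most $2(K-\ell)$ and bounded coefficients, $N_\ell(Q_kh)\le CN$.

On the support of $\varphi_k$ we have $|t-\theta|\ge\epsilon/2$ for all $\theta\in Z_k$. So $\varphi_k/Q_k$, extended by zero, is smooth and satisfies
$$|\partial^\alpha(\varphi_k/Q_k)|\le C\epsilon^{-2(K-\ell)-|\alpha|}\qquad(|\alpha|\le2\ell).$$
By the Leibniz rule and $\rho<\epsilon\le1$, all derivatives of $g\varphi_k/Q_k$ of order at most $2\ell$ are bounded by $CG$. Lemma 2.3, with $\ell$ in place of $K$, gives
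$$\Big|\int g\varphi_k\,dh\Big|=\Big|\int\frac{g\varphi_k}{Q_k}\,d(Q_kh)\Big|\le CGN.$$
Summing over $k$ completes the proof. ∎

## H Proof of Theorem 3.2

The measure $h=\tilde\mu-\nu$ belongs to $\mathcal C_K$, and
$$\|\Phi h\|_F\le\|\Phi\tilde\mu-y\|_F+\|y-\Phi\mu\|_F+\|\Phi\mu-\Phi\nu\|_F\le2\delta'+LR. \tag{H.1}$$
By Definition 2.1, Lemma 3.3 and (3.1), for every $\rho\in(0,1]$,
$$d_{GW}(\mu,\tilde\mu)\le\sqrt d\,\big(R+\|h\|_{BL}\big)\le C\big(R+\rho\|\nu\|_{TV}+\rho^{1-2\ell}\Delta\big).$$
If $0<\Delta\le\|\nu\|_{TV}$, take $\rho=(\Delta/\|\nu\|_{TV})^{1/(2\ell)}$. If $\Delta>\|\nu\|_{TV}$, take $\rho=1$. If $\Delta=0$, let $\rho\to0$. Each choice gives (3.2). ∎

## I Proof of Proposition 3.4

Define $\rho$ by $\rho^{2\ell}\epsilon^{2(K-\ell)}=\delta$, so that $\rho\le\epsilon$. Put $z_j=j\rho$ for $0\le j\le2\ell$, and $z_j=j\epsilon$ for $2\ell<j\le2K$. These points lie in $\mathbb I$. For a small constant $c_0>0$, let
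$$h=c_0\,\delta\sum_{j=0}^{2K}\frac{\delta_{z_je_1}}{w_j},\qquad w_j=\prod_{i\ne j}(z_j-z_i).$$
Let $\mu$ and $\tilde\mu$ be the negative and positive parts of $h$. The sign of $w_j$ is $(-1)^j$, so $\mu$ is $K$-sparse and $(\ell,\epsilon)$-clustered.

For $j\le2\ell$ we have $|w_j|\ge\rho^{2\ell}\epsilon^{2(K-\ell)}=\delta$. For $j>2\ell$ we have $|w_j|\ge\epsilon^{2K}\ge\delta$. Hence $\|\mu\|_{TV}\le Kc_0$.

Each entry of $\Phi h$ is $c_0\delta$ times a divided difference of order $2K$. Its modulus is therefore at most
$$\frac{c_0\,\delta}{(2K)!}\sup_{X-\mathbb I^d}|\partial_1^{2K}\Psi|.$$
We can thus choose $c_0$, depending only on $\Psi$, $X$ and $K$, so that $\|\mu\|_{TV}\le1$ and $\|\Phi h\|_F\le\delta$.

Finally, $w_0=(2K)!\,\delta$. Testing $h$ against $f(t)=\max(\rho-|t|,0)$ and using (3.1) gives $d_{GW}(\mu,\tilde\mu)\ge c_0\rho/(2K)!$. ∎

## J Proof of Proposition 3.5

We use two facts about a $T$-system of size $M\ge2K+1$ on $\mathbb I$ (Karlin & Studden, 1966, Chapters I and II). Its span contains a strictly positive function. Given at most $K$ points of $\mathbb I$, its span also contains a nonzero nonnegative function that vanishes at them.

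We first check uniqueness on the closed cube. For interior sources this is Theorem 2.2 of Kurmanbek and Robeva. Let $h\in\mathcal C_K$ satisfy $\Phi h=0$. In the $i$th span, choose $p_i>0$. Also choose a nonzero $q_i\ge0$ that vanishes at the $i$th coordinates of the negative atoms of $h$.

The function $q_i(t_i)\prod_{j\ne i}p_j(t_j)$ is nonnegative, vanishes at those atoms, and has integral zero against $h$. So $h$ is supported where $q_i(t_i)=0$. This holds for every $i$, so $h$ is supported on a product of sets of size at most $M-1$. On measures supported on that product, $\Phi$ is a tensor product of injective matrices. Hence $h=0$.

We claim that there is $c(\rho)$ such that
$$\|\tilde\mu-\nu\|_{BL}\le\rho\|\nu\|_{TV}+c(\rho)\|\Phi(\tilde\mu-\nu)\|_F$$
for all $\tilde\mu\ge0$ and all $K$-sparse $\nu$. Suppose not. Then for each $n$ some pair $\tilde\mu_n,\nu_n$ violates this inequality with $n$ in place of $c(\rho)$. Scale the pair so that $\|\tilde\mu_n\|_{TV}+\|\nu_n\|_{TV}=1$. The left side is at most one, so $\Phi(\tilde\mu_n-\nu_n)\to0$.

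Pass to a subsequence along which both measures converge weakly. The limit of $\nu_n$ is $K$-sparse, so the two limits coincide by the uniqueness just proved. Consequently $\|\nu_n\|_{TV}\to1/2$. By the Arzelà–Ascoli theorem, also $\|\tilde\mu_n-\nu_n\|_{BL}\to0$. This contradicts $\|\tilde\mu_n-\nu_n\|_{BL}>\rho\|\nu_n\|_{TV}$ and proves the claim.

The proposition follows from the claim, (H.1) and (3.1). ∎
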